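# THE PRICE OF EXACT COMPOSITION: A TIGHT BOUND WITHOUT COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor that composes across time cannot, in general, match the conditional means of a noisy process. The known lower bound on the resulting excess risk assumes that observed states cover predicted means. That assumption can fail, its constant can be exponential in the dimension, and the bound is known to be sharp only on particular examples. We remove the assumption and determine the price of composition for every square-integrable process, up to absolute factors in the risk and the Lipschitz budget. Our lower bound divides the training distribution among the initial states, and it contains the earlier inequality with the same constant. A matching construction holds in every dimension and for every consistency penalty. Some enlargement of the Lipschitz budget is necessary in this converse. Two families show what coverage misses. For many independent coordinates, the price drops from linear to exponentially small at an explicit Lipschitz threshold. For means on a $k$-dimensional subset of $\mathbb R^d$ and noise variance $\epsilon$, it has order $\epsilon^{2+(d-k)/2}$.

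## 1 INTRODUCTION

Flow maps and autoregressive forecasters build long predictions from short ones. For times $s<u<t$, they satisfy, or are trained to approach,

$$F_{s,t}=F_{u,t}\circ F_{s,u}.\tag{1}$$

Squared loss pulls each map toward a conditional mean $m_{i,j}(x)=\mathbb E[X_j\mid X_i=x]$, and these means usually violate (1). Anonymous (2026, Theorem 1) turned this conflict into a risk bound. Let $\Delta$ and $d_F$ be the composition defects of the means and of the model, and let $\mathcal R$ be the excess risk summed over the three time pairs. If $F_{u,t}$ is $L$-Lipschitz, and the law $\nu$ of $m_{s,u}(X_s)$ satisfies the *coverage* condition $\nu\le C\,\mathrm{Law}(X_u)$, then

$$\mathcal R\ \ge\ \frac{(\Delta-d_F)_+^2}{L^2+C+1}.\tag{2}$$

That paper points out that no finite $C$ need exist, and that $C$ grows exponentially with dimension even for Gaussian laws. Its alternatives without coverage control uniform or shifted errors rather than $\mathcal R$. This leaves a question open: *for a given process, how much risk does composition cost?*

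We answer it by changing how second-leg errors are counted. Coverage charges each initial state for the error at one point, its predicted mean. We let each state claim any share of the training distribution, with a separate share for each size of error. Every such division gives a lower bound, and the best division is tight.

**Contributions.**

1. *A bound without coverage.* A risk–consistency inequality for all square-integrable processes, with a closed form that contains (2) (Theorem 1 and Corollary 1).
2. *A converse for every process.* A matching predictor, with constants independent of the process, dimension, Lipschitz budget and penalty (Theorem 2). The budget factor cannot be reduced below two (Proposition 1).
3. *Prices that coverage misses.* A sharp threshold in high dimension, and matching small-noise orders on thin supports (Propositions 2 and 3).

## 2 THE PREDICTION COST WITHOUT COVERAGE

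Let $X_s,X_u,X_t$ be square-integrable vectors in $\mathbb R^d$ with laws $\mu_s,\mu_u,\mu_t$. No Markov property is assumed. Conditional means and predictors are Borel maps, with $F_{i,j}(X_i)\in L^2$. Following Anonymous (2026), put

$$\Delta=\|m_{u,t}\circ m_{s,u}-m_{s,t}\|_{L^2(\mu_s)},\qquad d_F=\|F_{u,t}\circ F_{s,u}-F_{s,t}\|_{L^2(\mu_s)},$$

and let $\mathcal R$ be the sum of the three excess risks $\|F_{i,j}-m_{i,j}\|^2_{L^2(\mu_i)}$. For a budget $L>0$ and a penalty $\lambda\in(0,\infty]$, the *price of composition* is

$$\mathcal P_\lambda(L)=\inf\{\mathcal R+\lambda d_F^2:\ \mathrm{Lip}(F_{u,t})\le L\}.$$

The value $\lambda=\infty$ imposes $d_F=0$. Write

$$\tau=(1+1/\lambda)^{-1},\qquad \Lambda^2=L^2+1/\tau=L^2+1+1/\lambda .$$

**Composition as graph fitting.** Give input–output pairs $p=(z_p,w_p)\in\mathbb R^{2d}$ the norm $\|p\|^2=|z_p|^2+\tau|w_p|^2$, where $|\cdot|$ is Euclidean. Set

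$$A=m_{s,u}(X_s),\quad B=m_{s,t}(X_s),\quad P=(A,B),\quad \rho=\mathrm{Law}(P),\quad \gamma=\mathrm{Law}\big(X_u,m_{u,t}(X_u)\big).$$

We call $P$ a *request*, since composition asks the second leg to send $A$ to $B$. The law $\gamma$ is that leg's own supervision.

For a Lipschitz map $f$, let $e_f(p)=|w_p-f(z_p)|$, and let $D_f(p)$ be the distance from $p$ to the graph of $f$. Optimizing the other two predictors gives (Section A)

$$\mathcal P_\lambda(L)=\inf_{\mathrm{Lip}(f)\le L}J(f),\qquad J(f)=\int e_f^2\,d\gamma+\int D_f^2\,d\rho .\tag{3}$$

This problem is nonconvex, because the first leg chooses where the second is evaluated.

Define the *conflict* between two pairs by

$$\chi(p,q)=\big(|w_p-w_q|-L|z_p-z_q|\big)_+ .$$

By Cauchy–Schwarz, $\chi$ is $\Lambda$-Lipschitz in each argument. If $\mathrm{Lip}(f)\le L$, then $e_f$ is also $\Lambda$-Lipschitz, and

$$e_f/\Lambda\le D_f\le\sqrt\tau\,e_f,\qquad \chi(p,q)\le e_f(p)+e_f(q).\tag{4}$$

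**Sharing the supervision.** An *allocation* consists of a number $\theta\in[0,1)$ and finite measures $\sigma_{r,P}$ on $\mathbb R^{2d}$, measurable in $(r,P)$, such that

$$\mathbb E\,\sigma_{r,P}\ \le\ M_\theta:=\gamma+\theta\Lambda^{-2}\rho\qquad\text{for every }r>0 .\tag{5}$$

Here $\sigma_{r,P}$ is the share held by request $P$ at error level $r$. A positive $\theta$ lets requests constrain one another. The cost of serving $P$ at the pair $p$ is

$$H_P(p)=(1-\theta)\|p-P\|^2+\int_0^\infty 2r\,\sigma_{r,P}\{q:\chi(p,q)>r\}\,dr .$$

If the share does not depend on $r$, the last term equals $\int\chi(p,q)^2\,\sigma_P(dq)$. Define

$$\mathcal W_\lambda(L)=\sup_{\text{allocations}}\ \mathbb E\,\inf_{p\in\mathbb R^{2d}}H_P(p).\tag{6}$$

This quantity involves the prediction targets and no optimization over maps.

**Theorem 1** (Risk–consistency tradeoff without coverage). *For every square-integrable process, every $\lambda\in(0,\infty]$, and every predictor with $\mathrm{Lip}(F_{u,t})\le L$,*

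$$\mathcal R+\lambda d_F^2\ \ge\ \mathcal W_\lambda(L).$$

*Proof.* Let $f=F_{u,t}$ and fix an allocation. Evaluate $H_P$ at a point $p$ of the graph of $f$ nearest to $P$. By (4), $\chi(p,q)\le e_f(q)$ for all $q$, so

$$\inf H_P\le(1-\theta)D_f(P)^2+\int_0^\infty2r\,\sigma_{r,P}\{e_f>r\}\,dr .$$

Take expectations. Tonelli's theorem and (5) bound the result by

$$(1-\theta)\int D_f^2\,d\rho+\int e_f^2\,d\gamma+\theta\Lambda^{-2}\int e_f^2\,d\rho .$$

By (4) this is at most $J(f)$, and $J(f)\le\mathcal R+\lambda d_F^2$ (Section A). □

**Corollary 1** (Closed form). *Let $Y$ be a random vector defined jointly with $X_s$. Let $c=c(P)\in(0,\infty]$ satisfy $\mathbb E[c^{-1}\mathbf 1\{Y\in\cdot\}]\le\mu_u$, and put*

$$\xi=\big(|B-m_{u,t}(Y)|-L|A-Y|\big)_+ .$$

*Then $\mathcal W_\lambda(L)\ge\mathbb E[\xi^2/(\Lambda^2+c)]$. In particular, if $\mathrm{Law}(Y)\le C\mu_u$ and $\mathrm{Lip}(F_{u,t})\le L$, then*

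$$\mathcal R\ \ge\ \frac{(\|\xi\|_{L^2}-d_F)_+^2}{L^2+C+1}.\tag{7}$$

*Proof.* Put $Q=(Y,m_{u,t}(Y))$. Then $\theta=0$ and $\sigma_P=c^{-1}\mathrm{Law}(Q\mid P)$ form an allocation. For every $p$ we have $\xi=\chi(P,Q)\le\Lambda\|p-P\|+\chi(p,Q)$. When $c<\infty$, Cauchy–Schwarz gives

$$\xi^2\le(\Lambda^2+c)\big(\|p-P\|^2+\chi(p,Q)^2/c\big).$$

Average over $Q$ given $P$, minimize over $p$, and take expectations. This proves the first claim.

For (7), take $c=C$ and $N=L^2+C+1$. Theorem 1 gives $\mathcal R\ge\|\xi\|_{L^2}^2/(N+1/\lambda)-\lambda d_F^2$. If $d_F<\|\xi\|_{L^2}$, choose $1/\lambda=Nd_F/(\|\xi\|_{L^2}-d_F)$. Otherwise (7) is trivial. □

**Coverage is one allocation.** Taking $Y=A$ in (7) gives exactly (2). For this choice, the proof of Theorem 1 can use the graph point above $F_{s,u}(X_s)$. It then needs the Lipschitz inequality only between that point and $A$, which is the two-point hypothesis of Anonymous (2026). Taking $c=(d\nu/d\mu_u)(A)$ improves (2) by replacing the worst density ratio with the local one.

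Other choices need no coverage. If $m_{u,t}$ is $K$-Lipschitz, an optimal quadratic coupling of $\nu$ and $\mu_u$ gives

$$\mathcal R\ \ge\ \frac{\big(\Delta-(K+L)W_2(\nu,\mu_u)-d_F\big)_+^2}{L^2+2},\tag{8}$$

where $W_2$ is the Wasserstein distance.

## 3 THE BOUND IS TIGHT FOR EVERY PROCESS

One source of risk is unrelated to composition: the second-leg mean may lie outside the model class. Put

$$\mathcal A(L)=\inf_{\mathrm{Lip}(f)\le L}\int e_f^2\,d\gamma,\qquad \mathcal B_\lambda(L)=\max\{\mathcal W_\lambda(L),\mathcal A(L)\}.$$

If $m_{u,t}$ is $L$-Lipschitz, then $\mathcal B_\lambda(L)=\mathcal W_\lambda(L)$.

**Theorem 2** (Universal converse). *Let $C_0=6\cdot10^6$. For every dimension, every square-integrable process, every $L>0$ and every $\lambda\in(0,\infty]$,*

$$C_0^{-1}\,\mathcal P_\lambda(340L)\ \le\ \mathcal B_\lambda(L)\ \le\ \mathcal P_\lambda(L).\tag{9}$$

*Moreover, for every $\delta>0$,*

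$$\mathcal P_\lambda\big((1+\delta)L\big)\ \le\ 96\,(1+1/\delta)^2(1+\tau L^2)\,\mathcal B_\lambda(L).\tag{10}$$

The right inequality in (9) follows from Theorem 1 and (3). The other two are proved in Section B.

The construction has two stages. A transport linear program first produces a base map, which proves (10). We then modify that map on disjoint balls. Inside each ball it is steep enough to produce a whole ball of outputs, and the first leg selects an output by a small displacement. Choosing the balls is a facility-location problem. The dual variables that pay for them also define an allocation, which ties the construction to (6).

**Why a larger budget is needed.** The number 340 is not optimized, but it cannot be replaced by a number close to one.

**Proposition 1** (Necessary slack). *For each $L\ge4$ there is a scalar Markov process with $\mathcal B_\infty(L)\le4/L^2$ and*

$$\mathcal P_\infty(\kappa L)\ge\frac{(2-\kappa)^3}{512\,L}\qquad\text{for all }1\le\kappa<2 .$$

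Thus (9) fails with any budget factor below two, whatever the absolute constant $C_0$. The example is in Section C.1.

**A constraint in place of a penalty.** Let $\mathcal R_*(L,\eta)$ be the infimum of $\mathcal R$ subject to $\mathrm{Lip}(F_{u,t})\le L$ and $d_F\le\eta$, where $\eta>0$. With $\Phi=\sup_{\lambda<\infty}\{\mathcal B_\lambda(L)-\lambda\eta^2\}\ge0$,

$$(2C_0)^{-1}\,\mathcal R_*\big(340L,\sqrt{2C_0}\,\eta\big)\le\Phi\le\mathcal R_*(L,\eta).$$

The right inequality is immediate from (9). For the left, take $\Phi'>\Phi$ and $\lambda=\Phi'/\eta^2$. Then $\mathcal B_\lambda(L)<2\Phi'$, so (9) supplies a predictor with $\mathcal R+\lambda d_F^2\le2C_0\Phi'$. Now let $\Phi'\downarrow\Phi$.

## 4 HIGH DIMENSION AND THIN SUPPORTS

**Many independent coordinates.** Suppose that $m_{u,t}=g$ and $B=G(A)$, with $g$ and $G$ both $K$-Lipschitz. Assume $\nu\ne\mu_u$ and $\mathbb E e^{c|X_u|^2}<\infty$ for some $c>0$. Define

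$$L_c=\sup\frac{\|G(A)-g(Y)\|_{L^2}}{\|A-Y\|_{L^2}},$$

where the supremum runs over couplings of $A\sim\nu$ and $Y\sim\mu_u$. The triangle inequality gives $|L_c-\Delta/W_2(\nu,\mu_u)|\le K$. Let $\mathcal P^{(n)}(L)$ be the price of exact composition for $n$ independent copies of the process. Predictors may mix the copies.

**Proposition 2** (Sharp threshold in high dimension). *Fix $L\ge K$. As $n\to\infty$,*

$$\mathcal P^{(n)}(L)=\Theta(n)\ \text{ if }L<L_c,\qquad \mathcal P^{(n)}(L)\le e^{-\Omega(n)}\ \text{ if }L>L_c .$$

The proof is in Section C.2. The bound (2) decays exponentially on both sides of this threshold, because coverage constants multiply across copies.

For example, take $X_s\sim\mathcal N(0,100)$, add independent standard Gaussian noise to obtain $X_u$, and let $X_t=\cos X_u$. Then

$$K=1,\qquad W_2=\sqrt{101}-10<0.05,\qquad \Delta^2=\tfrac12(1-e^{-1/2})^2(1+e^{-200}).$$

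At $L=1$, the bound (8) and the composition of the true means give

$$0.0105\,n\le\mathcal P^{(n)}(1)\le0.078\,n .$$

In contrast, (2) gives at most $0.078\,n\cdot1.01^{-n/2}$. Here $4.5<L_c<6.6$.

**Means on a thin set.** Let $X_u=A+\sqrt\epsilon\,Z$, with $Z$ standard Gaussian and independent of $X_s$. Let $X_t$ equal $g(X_u)$ plus independent centered noise, where $g\in C^4$ has bounded derivatives of orders one to four and $K=\mathrm{Lip}(g)$.

Suppose the law $\nu$ of $A$ is fixed, has compact support $S$, and is $k$-regular for some $k\in[0,d]$. This means that balls of radius $r\le1$ centered in $S$ have mass comparable to $r^k$. A fixed initial state has $k=0$, and noninteger $k$ is allowed. Assume that the componentwise Laplacian of $g$ does not vanish identically on $S$.

**Proposition 3** (Matching order on thin supports). *Put $\beta=(\sqrt\epsilon/L)^{d-k}$. For all sufficiently small $\epsilon$ and all $L\ge\max\{1,2K\}$,*

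$$\mathcal W_\infty(L)\ \asymp\ \mathcal P_\infty(L)\ \asymp\ \epsilon^2\min\big\{\beta,\ (\beta L^{-k})^{2/(k+2)}\big\},$$

*with constants depending only on $\nu$, $g$ and $d$. For fixed $L$, the order is $\epsilon^{2+(d-k)/2}$.*

The proof is in Section C.3. The squared defect $\Delta^2$ has order $\epsilon^2$ for every $k$, so it does not determine the price. For $k<d$, coverage fails and (2) does not apply.

For $k=d$, both (2) and Corollary 1 give at most $\Delta^2/L^2$. This falls short of the price by a factor of order at least $L^{4/(d+2)}$. Hence (2) has no converse of the form (9), and the minimization over $p$ in (6) is essential.

## 5 RELATED WORK

**Composition and forecasting.** The closest work is Anonymous (2026), which introduced the three-pair problem and proved (2). It matches the dependence on $L$ for a three-state chain, and the noise order for one scalar diffusion. The bias of recursive forecasts is classical (Ben Taieb & Atiya, 2016). Green et al. (2026) show that one-step training does not identify a rollout that leaves the observed support. Kim (2026) derives an exact tradeoff between generation and inversion for linear generators, Gaussian targets and Lipschitz inverse maps. Chu et al. (2017) observed that cycle-consistent networks pass information through small perturbations, as our first leg does.

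**Risk certificates and transport.** Kumar & Kargaran (2026) use the pairwise conflict $\chi$ to bound the risk of one scalar Lipschitz decoder on a fixed representation. Their bounds from independent blocks converge to the optimum, but no fixed block size gives a uniform relative guarantee. In our problem the representation is also optimized. Matching violated pairs is a standard tool in property testing (Berman et al., 2014), and Zaichyk et al. (2019) apply Kirszbraun extension to regression. Section B.2 builds on these ideas. The transport step in (8) is familiar from domain adaptation (Courty et al., 2017). Costs that depend nonlinearly on a conditional law, as in (6), appear in weak optimal transport (Gozlan et al., 2017).

**Facility location.** The dual ascent in Section B.3 is that of Jain & Vazirani (2001), with capped variables as in Charikar et al. (2001). Pruning tight facilities in a prescribed order follows Charikar & Panigrahy (2004) and Shmoys et al. (2004). The new steps are the conversion of these duals into allocations and of the selected facilities into one Lipschitz map. Section C.3 uses the standard balance between the size and distortion of a net (Graf & Luschgy, 2000).

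**Limitations.** The constants in (9) are large, and we only locate the best budget factor between 2 and 340. The results concern population risk at three times. Our constructions use separate maps for the two legs, and the first leg is only measurable. The lower bounds also hold for shared or invertible maps, but need not be tight within those classes. A Lipschitz budget remains necessary, as Proposition 3 shows when $L\to\infty$.

## 6 CONCLUSION

Coverage is one way to assign training errors to initial states. Optimizing over all such assignments gives a bound that applies to every square-integrable process and is attained up to absolute factors. The price depends on how much supervision lies near the predicted means, as well as on their composition defect. It can grow linearly with dimension while the coverage bound vanishes, and it can be much smaller than the squared defect when the means occupy a thin set.

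## REFERENCES

Anonymous. Flow maps that compose exactly: When consistency costs accuracy. Submission to ICLR 2027, 2026.

S. Ben Taieb and A. F. Atiya. A bias and variance analysis for multistep-ahead time series forecasting. *IEEE Transactions on Neural Networks and Learning Systems*, 27(1):62–76, 2016.

P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. In *STOC*, 2014.

M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *Journal of Computer and System Sciences*, 68(2):417–441, 2004.

C. Chu, A. Zhmoginov, and M. Sandler. CycleGAN, a master of steganography. arXiv:1712.02950, 2017.

N. Courty, R. Flamary, A. Habrard, and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. In *NeurIPS*, 2017.

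N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273(11):3327–3405, 2017.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

R. Green, Z. S. Abdallah, and T. M. Silva Filho. Exposure bias as epistemic underidentification in recursive forecasting. arXiv:2606.12990, 2026.

K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

H. Kim. When does round-trip supervision hurt few-step flow maps? arXiv:2612.33980, 2026.

M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

M. Kumar and S. Kargaran. A hierarchy of risk certificates for representation-based prediction. arXiv:2611.33333, 2026.

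D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. In *SODA*, 2004.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

H. Zaichyk, A. Biess, A. Kontorovich, and Y. Makarychev. Efficient Kirszbraun extension with applications to regression. arXiv:1905.11930, 2019.

## A CITED TOOLS AND THE GRAPH FORMULATION

**Appendix guide.** Section B proves Theorem 2, and Section C proves the three propositions. Besides finite linear programming duality, we use two classical results.

* *Kirszbraun (1934).* A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
* *Kantorovich duality (Villani, 2003, Theorem 1.3).* For probability laws $\nu,\mu$ on Euclidean spaces and a continuous cost $c\ge0$, the least expected cost of a coupling equals $\sup\{\int\phi\,d\nu+\int\psi\,d\mu\}$. The supremum is over bounded continuous functions with $\phi(a)+\psi(y)\le c(a,y)$.

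The integrand in (6) is the infimum of a Borel function over one variable. It is therefore universally measurable, and its expectation is defined.

**Proof of (3).** For every $y\in\mathbb R^d$,

$$\min_b\{|b-B|^2+\lambda|b-y|^2\}=\tau|y-B|^2,$$

with minimizer $b=(1-\tau)B+\tau y$. Let $f=F_{u,t}$ and $z=F_{s,u}(X_s)$, and take $y=f(z)$. The best choice of $F_{s,t}$ then gives

$$\mathcal R+\lambda d_F^2=\int e_f^2\,d\gamma+\mathbb E\|(z,f(z))-P\|^2\ \ge\ J(f).$$

Conversely, fix $f$ and $\eta>0$. Let $z$ be the first member of a fixed dense sequence with $\|(z,f(z))-P\|^2<D_f(P)^2+\eta$. This defines a Borel, square-integrable first leg with total cost at most $J(f)+\eta$. □

## B PROOF OF THE UNIVERSAL CONVERSE

Fix $L$ and $\lambda$, and write $\mathcal W,\mathcal A,\mathcal B$ for their values there. Through (3) and (6), all quantities are defined for any probability laws $\rho,\gamma$ with finite second moments. We prove Theorem 2 in that generality.

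### B.1 Reduction to finite support

Choose a Borel map $T:\mathbb R^{2d}\to\mathbb R^{2d}$ with finite range. Put $\omega(q)=\|Tq-q\|$ and $\eta^2=\int\omega^2\,d(\rho+\gamma)$. We can make $\eta$ arbitrarily small. Primes refer to the pair $(T_\#\rho,T_\#\gamma)$.

If $\mathrm{Lip}(f)\le L_1$, Minkowski's inequality gives

$$\big|\sqrt{J'(f)}-\sqrt{J(f)}\big|\le(L_1^2+1/\tau)^{1/2}\eta .$$

Thus $\mathcal P'_\lambda(L_1)\to\mathcal P_\lambda(L_1)$ as $\eta\to0$. Likewise $\mathcal A'\to\mathcal A$. It remains to show that $\limsup\mathcal W'\le\mathcal W$.

Let $(\theta,\sigma')$ be an allocation for the primed pair, and fix $b>1$. Define

$$\sigma_{r,P}=\sum_{q'}\sigma'_{br,TP}(\{q'\})\,M_\theta(\,\cdot\mid T=q'),$$

where $q'$ ranges over the atoms of $T_\#M_\theta$ and each conditional measure has mass one. This satisfies (5), and $T_\#\sigma_{r,P}=\sigma'_{br,TP}$ for almost every $P$.

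If $\chi(p,Tq)>br$, then $\chi(p,q)>r$ or $\Lambda\omega(q)>(b-1)r$. Also $\|p-TP\|^2\le b^2\|p-P\|^2+b^2\omega(P)^2/(b^2-1)$. Rescaling the level variable therefore gives

$$H'_{TP}(p)\le b^2H_P(p)+\frac{b^2\omega(P)^2}{b^2-1}+b^2\int_0^\infty2r\,\sigma_{r,P}\{\Lambda\omega>(b-1)r\}\,dr .$$

The last two terms do not involve $p$. Minimize over $p$, take expectations, and use (5) with $M_\theta\le\rho+\gamma$:

$$\mathcal W'\le b^2\mathcal W+b^2\eta^2\Big(\frac1{b^2-1}+\frac{\Lambda^2}{(b-1)^2}\Big).$$

Let $\eta\to0$ and then $b\downarrow1$.

From now on $\gamma$ and $\rho=\sum_i\rho_i\delta_{P_i}$ have finite support, with $P_i=(A_i,B_i)$ and $\rho_i>0$. All allocations in this section use $\theta=1/2$, and we write $M=M_{1/2}$.

### B.2 The base map

**Lemma 1.** *For every $\delta>0$ there is a $(1+\delta)L$-Lipschitz map $f_0$ with*

$$\int e_{f_0}^2\,dM\le48(1+1/\delta)^2\,\mathcal B .$$

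*Proof.* List the atoms of $\gamma$ and of $\rho/(2\Lambda^2)$ separately, even where they coincide. Write $M_q$ for the mass of entry $q$. Consider the linear program

$$\Pi=\max\Big\{\sum_{i,q}\pi_{iq}\chi(P_i,q)^2:\ \pi\ge0,\ \ \sum_q\pi_{iq}\le\frac{\rho_i}{2\Lambda^2},\ \ \sum_i\pi_{iq}\le M_q\Big\}.$$

A feasible $\pi$ defines an allocation $\sigma_{P_i}=\rho_i^{-1}\sum_q\pi_{iq}\delta_q$, with each share of mass at most $1/(2\Lambda^2)$. For every $p$,

$$\chi(P_i,q)^2\le2\Lambda^2\|p-P_i\|^2+2\chi(p,q)^2 .$$

Integration gives $\int\chi(P_i,q)^2\,\sigma_{P_i}(dq)\le2H_{P_i}(p)$. Hence $\Pi\le2\mathcal W$.

By duality there are $\phi_i,\psi_q\ge0$ with

$$\phi_i+\psi_q\ge\chi(P_i,q)^2,\qquad \sum_i\frac{\rho_i\phi_i}{2\Lambda^2}+\sum_qM_q\psi_q=\Pi .$$

Let $g_0$ be an $L$-Lipschitz map attaining $\mathcal A$, which exists by the Arzelà–Ascoli theorem. Define $a_q\ge0$ by $a_q^2=\psi_q+\phi_i$ when $q$ is the entry $P_i$, and by $a_q^2=\psi_q+e_{g_0}(q)^2$ when $q$ is an entry of $\gamma$. Then

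$$\chi(q,q')\le a_q+a_{q'}\ \text{ for all entries},\qquad \sum_qM_qa_q^2=\Pi+\mathcal A\le3\mathcal B .$$

For two entries of $\gamma$, the first inequality follows from (4). Otherwise it follows from the dual constraint.

Process the entries in nondecreasing order of $a_q$. Keep $q$ if $\delta L|z_q-z_{q'}|>2a_q$ for every previously kept $q'$. For two kept entries, with $q$ the later one,

$$|w_q-w_{q'}|\le L|z_q-z_{q'}|+2a_q\le(1+\delta)L|z_q-z_{q'}| .$$

Kirszbraun's theorem gives a $(1+\delta)L$-Lipschitz map $f_0$ through all kept entries. A discarded $q$ has an earlier kept $q'$ with $\delta L|z_q-z_{q'}|\le2a_q$. Therefore

$$e_{f_0}(q)\le(2+\delta)L|z_q-z_{q'}|+2a_q\le4(1+1/\delta)a_q .$$

Square and sum. □

By (4), and since $2\tau\Lambda^2\ge1$,

$$J(f_0)\le\int e_{f_0}^2\,d(\gamma+\tau\rho)\le2\tau\Lambda^2\int e_{f_0}^2\,dM .$$

As $\tau\Lambda^2=1+\tau L^2$, this proves (10). Taking $\delta=1$ also proves (9) when $\tau L^2\le1$.

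Assume henceforth that $\tau L^2>1$. Fix the $2L$-Lipschitz map $f_0$ obtained with $\delta=1$, and write $e=e_{f_0}$. Then

$$E:=\int e^2\,dM\le192\,\mathcal B,\qquad \rho\le4L^2M,\qquad \mathrm{Lip}(e)\le(4L^2+1/\tau)^{1/2}\le3L .\tag{11}$$

### B.3 Sites and their dual variables

For each $R\in\{2^m:m\in\mathbb Z\}$, choose a maximal subset of $\mathbb R^d$ whose points are pairwise at least $2R$ apart. A *site* $j$ consists of a scale $R_j$ and a point $y_j$ of the corresponding set. Define

$$\Gamma_j=\{p:\ |z_p-y_j|\le2R_j,\ \ 12LR_j\le e(p)\le24LR_j\},$$

$$Q_j=\{q:\ |z_q-y_j|<R_j,\ \ e(q)\le LR_j\},\qquad o_j=L^2R_j^2\,M(Q_j).$$

The compact sets $\Gamma_j$ cover the complement of the graph of $f_0$. At each fixed scale, the sets $Q_j$ are disjoint. For $p\in\Gamma_j$ and $q\in Q_j$,

$$\chi(p,q)\ge e(p)-e(q)-3L|z_p-z_q|\ge(12-1-9)LR_j=2LR_j .\tag{12}$$

For $p\in\Gamma_j$ we also have

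$$|w_p-f_0(y_j)|\le24LR_j+4LR_j=28LR_j .\tag{13}$$

Put $c_{ij}=\operatorname{dist}(P_i,\Gamma_j)^2$ and $D_i=D_{f_0}(P_i)$. Call a site *relevant* if $c_{ij}<D_i^2/4$ for some $i$. There are finitely many relevant sites. Indeed, on the ball $\|p-P_i\|<D_i/2$, the function $e$ is bounded above and is at least $D_i/2$. This leaves finitely many scales, and finitely many centers at each scale.

We construct numbers $\alpha_i\in[0,D_i^2/4]$ such that

$$\sum_i\rho_i(\alpha_i-c_{ij})_+\le o_j\qquad\text{for every site }j.\tag{14}$$

For an irrelevant site the left side is zero. Start all $\alpha_i$ at zero and raise them at unit speed. A relevant site becomes *tight* at the first time $T_j$ when equality holds in (14). Freeze $\alpha_i$ as soon as one of the following occurs:

* $\alpha_i=D_i^2/4$. We then call $i$ *capped*.
* $\alpha_i\ge c_{ij}$ for some tight site $j$. We then call $j$ a *witness* of $i$.

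The process ends after finitely many events. Once a site is tight, its left side in (14) cannot increase, so (14) holds at the end. Say that request $l$ *pays* site $j$ if $\alpha_l>c_{lj}$ at the end. The freezing rule gives

$$\max\{c_{ij},T_j\}\le\alpha_i\ \text{ if }j\text{ is a witness of }i,\qquad \alpha_l\le T_j\ \text{ if }l\text{ pays a tight site }j.\tag{15}$$

For the second statement, a variable still rising after time $T_j$ freezes no later than $c_{lj}$.

**Lemma 2.** $\Sigma:=\sum_i\rho_i\alpha_i\le2\mathcal W$.

*Proof.* For each dyadic $R$ and each $r\in[LR,2LR)$, set

$$\sigma_{r,P_i}=\sum_{j:\ R_j=R,\ o_j>0}\frac{(\alpha_i-c_{ij})_+}{o_j}\,M|_{Q_j}.$$

By (14) and disjointness at each scale, this is an allocation. We show that $H_{P_i}(p)\ge\alpha_i/2$ for all $p$.

If $p$ lies on the graph of $f_0$, then $H_{P_i}(p)\ge D_i^2/2\ge\alpha_i/2$. Otherwise $p\in\Gamma_j$ for some $j$. If $o_j=0$, then (14) gives $\alpha_i\le c_{ij}\le\|p-P_i\|^2$, which suffices.

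If $o_j>0$, then by (12) all of $Q_j$ is counted at each level $r\in[LR_j,2LR_j)$. The integral of $2r$ over these levels is $3L^2R_j^2$. Hence

$$H_{P_i}(p)\ge c_{ij}/2+3(\alpha_i-c_{ij})_+\ge\alpha_i/2 .\qquad\square$$

### B.4 Modifying the base map

Let $U_j$ be the open ball of radius $R_j/2$ about $y_j$. Two tight sites $j,k$ *clash* if $U_j\cap U_k\ne\emptyset$ or if some request pays both.

Process the tight sites in nonincreasing order of scale. Select a site if it clashes with none already selected, and call the selected set $\mathcal S$. Every tight site $j$ clashes with some $k\in\mathcal S$ with $R_k\ge R_j$, possibly $k=j$. Each request pays at most one selected site, so tightness gives

$$O:=\sum_{k\in\mathcal S}o_k\le\Sigma .\tag{16}$$

Set $f=f_0$ on $\Omega=\mathbb R^d\setminus\bigcup_{k\in\mathcal S}U_k$. On the *core* $|z-y_k|\le R_k/4$ of each selected ball, set

$$f(z)=f_0(y_k)+336L\,(z-y_k).$$

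If $z$ is in this core and $y\in\Omega$, then $|z-y_k|\le|y-z|$ and $|y-y_k|\le2|y-z|$. Thus

$$|f(z)-f(y)|\le336L|z-y_k|+2L|y-y_k|\le340L|y-z| .$$

The selected balls are open and disjoint, so their boundaries lie in $\Omega$. A segment joining two different cores therefore meets $\Omega$, and the same Lipschitz bound holds between cores. Extend $f$ to a $340L$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem.

The $k$th core maps onto the closed ball of radius $84LR_k$ about $f_0(y_k)$. Since $f-f_0$ is $342L$-Lipschitz and vanishes on $\partial U_k$, we have $|f-f_0|\le171LR_k$ on $U_k$.

**Cost on the supervision.** If $z_q\in\Omega$, then $e_f(q)=e(q)$. Suppose $z_q\in U_k$ with $k\in\mathcal S$. If $q\in Q_k$, then $e_f(q)\le172LR_k$. Otherwise $e(q)>LR_k$, and $e_f(q)\le172\,e(q)$. Since $\gamma\le M$,

$$\int e_f^2\,d\gamma\le172^2(E+O).\tag{17}$$

**Cost on the requests.** Write $b_i=\sqrt{\alpha_i}$ and $e_i=e(P_i)$.

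**Lemma 3.** *For each $i$, either $D_f(P_i)\le2b_i$, or there are $k\in\mathcal S$ and $p^*=(z^*,w^*)$ such that*

$$\|p^*-P_i\|\le3b_i,\qquad|z^*-y_k|\le6R_k,\qquad|w^*-f_0(y_k)|\le84LR_k,\tag{18}$$

*and*

$$P_i\in Q_k\quad\text{or}\quad R_k\le4b_i+e_i/L .\tag{19}$$

*Proof.* If $|A_i-y_k|<R_k$, then $P_i\in Q_k$ or $e_i>LR_k$, and (19) holds. When checking (19), we may therefore assume $R_k\le|A_i-y_k|$.

*Case 1: $i$ is capped.* Let $p^*$ be a point of the graph of $f_0$ nearest to $P_i$, so that $\|p^*-P_i\|=2b_i$. If $z^*\in\Omega$, then $D_f(P_i)\le2b_i$. Otherwise $z^*\in U_k$ for some $k\in\mathcal S$. Then $|w^*-f_0(y_k)|\le LR_k$, which gives (18). Also $R_k\le2b_i+R_k/2$, which gives (19).

If $i$ is not capped, let $j$ be a witness and let $p\in\Gamma_j$ be nearest to $P_i$. By (15) and (11),

$$\|p-P_i\|\le b_i,\qquad12LR_j\le e(p)\le e_i+3Lb_i .\tag{20}$$

Choose $k\in\mathcal S$ that clashes with $j$ and has $R_k\ge R_j$.

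*Case 2: $U_j$ meets $U_k$.* Then $|y_j-y_k|\le(R_j+R_k)/2\le R_k$. Take $p^*=p$. We have $|z^*-y_k|\le3R_k$, and (13) gives $|w^*-f_0(y_k)|\le30LR_k$. So (18) holds. Further,

$$R_k\le|A_i-y_k|\le b_i+2R_j+(R_j+R_k)/2 .$$

Hence $R_k\le2b_i+5R_j$, and (20) gives (19).

*Case 3: some request $l$ pays both $j$ and $k$.* By (15),

$$\max\{c_{lj},c_{lk}\}<\alpha_l\le T_j\le\alpha_i .$$

Let $p'\in\Gamma_j$ and $p''\in\Gamma_k$ be nearest to $P_l$, so that $\|p''-p'\|\le2b_i$. Take $p^*=p''+(p-p')$. Then $\|p^*-P_i\|\le3b_i$. Since $p,p'\in\Gamma_j$, the definition of $\Gamma_j$ and (13) give

$$|z^*-y_k|\le2R_k+4R_j,\qquad|w^*-f_0(y_k)|\le28LR_k+56LR_j .$$

This proves (18). Finally, (11) and (20) give

$$12LR_k\le e(p'')\le e(p')+6Lb_i\le24LR_j+6Lb_i\le2e_i+12Lb_i,$$

which proves (19). □

Under (18), $f$ takes the value $w^*$ somewhere in the $k$th core. Hence $D_f(P_i)\le3b_i+7R_k$. If $P_i\in Q_k$, this gives $D_f(P_i)^2\le18\alpha_i+98R_k^2$. Otherwise (19) gives $D_f(P_i)\le31b_i+7e_i/L$. In all cases,

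$$D_f(P_i)^2\le1922\,\alpha_i+98\,e_i^2/L^2+98\sum_{k\in\mathcal S}R_k^2\,\mathbf 1\{P_i\in Q_k\}.$$

Since $\rho\le4L^2M$,

$$\int D_f^2\,d\rho\le1922\,\Sigma+392(E+O).$$

Add (17), and apply (11), (16) and Lemma 2:

$$J(f)\le29976(E+O)+1922\,\Sigma\le(29976\cdot194+3844)\,\mathcal B\le6\cdot10^6\,\mathcal B .$$

This completes the proof of Theorem 2. □

## C THE SHARP EXAMPLES

Throughout this section $\lambda=\infty$, so $\tau=1$.

### C.1 Necessary slack

We prove Proposition 1. Let $X_s$ be uniform on $\{-1,1\}$. With probability $1/2$, draw $X_u$ uniformly from $\{y:1/L\le|y|\le1\}$. Otherwise draw it uniformly from $\{\pm2\}$ if $X_s=1$, and from $\{\pm3\}$ if $X_s=-1$.

Let $X_t=g(X_u)$, where $g$ is a $4$-Lipschitz function with $g=0$ on $[-1,1]$, $g(\pm2)=2$ and $g(\pm3)=-2$. Then $P=(0,X_s)$ and $\mathcal A(L)=0$.

For any allocation, evaluate $H_P$ at $p=P$. Its conflict with the support of $\gamma$ is zero. Its conflict with either request is at most $2$, and the requests have total $M_\theta$-mass at most $L^{-2}$. Hence $\mathcal W_\infty(L)\le4/L^2$.

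Now put $\eta=(2-\kappa)/4\le1/4$ and let $\mathrm{Lip}(f)\le\kappa L$. We show that $J(f)\ge\eta^3/(8L)$, which is the claimed bound. This is clear if $J(f)\ge\eta^2/2$.

Otherwise there are $z_\pm\in(-\eta,\eta)$ with $\pm f(z_\pm)>1-\eta$. These points are at least $2(1-\eta)/(\kappa L)$ apart, so one of them has absolute value at least $(1-\eta)/(\kappa L)$. Move outward from it by a distance between $(1-3\eta)/(\kappa L)$ and $(1-2\eta)/(\kappa L)$.

Every point $y$ reached satisfies $1/L\le|y|\le1$ and $|f(y)|\ge\eta$. On this interval $g=0$, and $\mu_u$ has density at least $1/4$. Thus $J(f)\ge\eta^3/(4\kappa L)\ge\eta^3/(8L)$. □

### C.2 The threshold in high dimension

We prove Proposition 2. Composing the true means is admissible because $L\ge K$, and it has risk $n\Delta^2$.

If $L<L_c$, choose a coupling with $v=\|G(A)-g(Y)\|_{L^2}-L\|A-Y\|_{L^2}>0$, and use it independently in each copy. Minkowski's inequality gives $\|\xi\|_{L^2}\ge v\sqrt n$. By (7), $\mathcal P^{(n)}(L)\ge nv^2/(L^2+2)$.

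If $L>L_c$, put

$$h(a,y)=|G(a)-g(y)|^2-L^2|a-y|^2 .$$

Under every coupling, its mean is at most $-(L^2-L_c^2)W_2(\nu,\mu_u)^2<0$. Apply Kantorovich duality to the nonnegative cost $2|G(a)|^2+2|g(y)|^2-h(a,y)$. We obtain functions $\phi$ and $\psi$, differing from $2|G|^2$ and $2|g|^2$ by bounded continuous functions, with

$$h(a,y)\le\phi(a)+\psi(y),\qquad\int\phi\,d\nu+\int\psi\,d\mu_u<0 .$$

Shift them by opposite constants so that both integrals are negative.

Let $V_1=\{a:\sum_i\phi(a_i)<0\}$ and $V_2=\{y:\sum_i\psi(y_i)<0\}$ in $\mathbb R^{nd}$. For $a\in V_1$ and $y\in V_2$ we have $\sum_ih(a_i,y_i)<0$. In particular the two sets are disjoint. The map that applies $G$ to each copy on $V_1$, and $g$ to each copy on $V_2$, is therefore $L$-Lipschitz. Let the second leg $f$ be its Kirszbraun extension, and use the true mean as the first leg.

The direct error vanishes when the vector of intermediate means lies in $V_1$. The second-leg error vanishes when the vector of intermediate states lies in $V_2$. By Jensen's inequality, $A$ inherits the exponential-square moment of $X_u$. Hence $\phi(A)$ and $\psi(X_u)$ have finite exponential moments near zero. Chernoff's bound shows that each exceptional event has probability at most $e^{-c'n}$, for some $c'>0$.

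Finally, $V_1$ contains $(a_0,\dots,a_0)$ for any fixed $a_0$ with $\phi(a_0)<0$. Thus $|f(y)|=O(\sqrt n+|y|)$, and both errors have fourth moments $O(n^2)$. Cauchy–Schwarz bounds the risk by $O(ne^{-c'n/2})$. □

### C.3 The order on thin supports

We prove Proposition 3. Here $B=G(A)$, where $G(a)=\mathbb Eg(a+\sqrt\epsilon Z)$ is $K$-Lipschitz. Taylor's theorem gives, uniformly in the argument,

$$G-g=\tfrac\epsilon2\textstyle\sum_i\partial_{ii}g+O(\epsilon^2).$$

So there are constants $b>0$ and $a_0\in(0,1]$, and a fixed set $S_0\subset S$ of positive $\nu$-measure, such that for small $\epsilon$

$$|G-g|\le b\epsilon\ \text{ everywhere},\qquad|G-g|\ge4a_0\epsilon\ \text{ on }S_0 .$$

Regularity implies that every ball of radius $r$ has $\nu$-mass $O(r^k)$. It also implies that $S$ has an $r$-net of size $O(r^{-k})$ for $r\le1$.

Put $h=\epsilon^{(k-d)/2}$. Summing the Gaussian kernel over annuli of width $\sqrt\epsilon$ shows that the density of $\mu_u$ is $O(h)$ everywhere. Within distance $\sqrt\epsilon$ of $S$, the contribution of a single ball of radius $\sqrt\epsilon$ shows that the density is also $\gtrsim h$.

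Define

$$r_0=\epsilon/L,\qquad V=\epsilon^2hr_0^d=\epsilon^{k+2}\beta L^{-k},\qquad r_1=\max\{r_0,V^{1/(k+2)}\}\le\epsilon .$$

The claimed order equals $Vr_1^{-k}$, and $Vr_1^{-k}\le r_1^2$.

**Lower bound.** Take $\theta=0$. On the ball of radius $2r_1$ about $A$, take $c\,hr_1^{-k}$ times Lebesgue measure, and let $\sigma_P$ be its image under $y\mapsto(y,g(y))$. Averaged over $A$, these ball measures have density $O(ch)$ and are supported within $2\epsilon\le\sqrt\epsilon$ of $S$. So (5) holds for a small constant $c$.

Let $A\in S_0$ and $p=(z,w)$. If $\|p-P\|\ge a_0r_1/(1+K)$, then $H_P(p)\gtrsim r_1^2\ge Vr_1^{-k}$.

Otherwise $|w-g(z)|\ge3a_0\epsilon$. Every $y$ with $|y-z|\le a_0r_0$ then lies within $2r_1$ of $A$ and satisfies

$$\chi\big(p,(y,g(y))\big)\ge3a_0\epsilon-(K+L)a_0r_0\ge a_0\epsilon .$$

Hence $H_P(p)\gtrsim\epsilon^2hr_1^{-k}r_0^d=Vr_1^{-k}$. It follows that $\mathcal W_\infty(L)\gtrsim Vr_1^{-k}$.

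**Upper bound.** Let $N=S$ if $r_1=r_0$. Otherwise let $N\subset S$ be an $r_1$-net of size $O(r_1^{-k})$. Set

$$\zeta(y)=\Big(1-\frac{\operatorname{dist}(y,N)}{2br_0}\Big)_+,\qquad f=(1-\zeta)g+\zeta G .$$

Then $\mathrm{Lip}(f)\le K+b\epsilon/(2br_0)=K+L/2\le L$. In both cases the support of $\zeta$ has volume $O(r_1^{-k}r_0^d)$. The second-leg risk is therefore $O(Vr_1^{-k})$.

Let the first leg output a point of $N$ nearest to $A$. Since $f=G$ on $N$, the other two risks sum to at most $(1+K^2)\,\mathbb E\operatorname{dist}(A,N)^2$. This is zero when $r_1=r_0$. Otherwise it is $O(r_1^2)$, and $r_1^2=Vr_1^{-k}$ in that case.

Thus $\mathcal P_\infty(L)\lesssim Vr_1^{-k}$. Together with the lower bound and Theorem 1, this proves the proposition. □
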